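# Explaining Nonlinear GNNs in Linear Time with Edge Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanations of graph neural networks (GNNs) differ greatly in cost. Edge gradients score every edge in one backward pass, while occlusion and Shapley values rerun the model a number of times that grows with the graph. Gradients and perturbations often agree in experiments, but existing proofs of their equivalence assume a linear network. In this work we connect them for deep nonlinear GNNs with arbitrary weights. Our main result is that, for any fixed GNN with normalized aggregation and any graph of size $m$, all edge Shapley values can be estimated to total ($\ell_1$) error $\varepsilon$ in time $O(m/\varepsilon^8)$. Explainers that only evaluate the model on subgraphs need $\Omega(m/\log m)$ evaluations. The estimator is the edge gradient on a random subgraph plus a sparse correction. When every node averages over at least $d$ neighbors, the correction can be dropped at the cost of an error $O(d^{-1/2})$, and this rate is sharp. The main result rests on a dimension-free regularity theorem: on the Boolean cube, ReLU networks of any fixed depth have the same critical Sobolev exponent, $3/2$, as a single neuron.

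## 1 Introduction

A post-hoc explanation of a GNN prediction should say how the prediction depends on the edges of the graph. Perturbation-based methods answer this directly, by removing edges and observing the output. They are expensive. On a graph of size $m$, occlusion uses about $m$ forward passes, and so do the model-agnostic Shapley estimators with accuracy guarantees, up to a logarithm [20]. The total time is quadratic, and edge Shapley values for large graphs have been computed on as many as 128 GPUs [1]. In contrast, one backward pass gives every edge gradient [5].

He, Rafiey, Mishne and Wang [11] argue that the expensive methods largely reproduce the cheap one. They prove that layerwise gradients equal layerwise occlusion in linear GNNs. They also show that GNNExplainer follows the sign of an edge's gradient, provided that this sign never changes and that the edge is considered alone. Their experiments suggest that both phenomena persist in nonlinear networks. They leave open the treatment of nonlinear architectures, of joint optimization over edges, and of parameterized explainers.

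We address the question underlying their work: can perturbation-based explanations of an arbitrary trained GNN be obtained at the cost of gradients? We prove the following.

1. If each node averages over at least $d$ neighbors, gradients and occlusion on a random subgraph agree up to $\ell_1$ error $O(d^{-1/2})$, both at the input level and layerwise. The rate is sharp and the randomness is necessary (Sections 4.1 and 4.2).
2. On **every** graph, a sparse correction of the gradient approximates occlusion on a random subgraph to any fixed accuracy in linear time. The proof uses a new regularity theorem for deep networks (Section 4.3).
3. On every fixed graph, **all edge Shapley values can be estimated to $\ell_1$ error $\varepsilon$ in time $O(m/\varepsilon^8)$**. The exponent does not depend on the depth. The result extends to all feedforward ReLU networks of bounded depth and path norm (Section 5.1).
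4. Every jointly optimized Bernoulli edge mask is, up to a small error, the Positive Gradients mask of its own averaged gradient (Section 5.2).

None of these results assumes anything about how the weights were obtained or how the activations are distributed.

## 2 Related Works

Ancona et al. [2] relate several gradient-based attributions to one another and, for linear models, to occlusion. He et al. [11] carry this program to GNNs. They treat ReLU units in expectation, under the assumption that the units fire independently with equal probability. The idea of expressing values of large games through derivatives is due to Aumann and Shapley [4], and it underlies Integrated Gradients [26]. Their diagonal formula requires differentiability, and Section 4.1 shows that it can fail for one ReLU at arbitrarily large degree.

Shapley estimators fall into several groups. *Model-agnostic* methods [10, 17, 20, 22] evaluate the model on sampled coalitions. Leverage SHAP [20] has a guarantee for arbitrary games using $O(m\log m)$ evaluations. *Propagation* methods such as Deep SHAP [17] and DASP [3] use the network's structure but have no worst-case error bound. *Exact or certified* methods can take exponential time: GraphSHAP-IQ [19] is exponential in the size of the receptive field, and Verified SHAP [7] uses branch and bound. TN-SHAP-G [12] computes the values of a *surrogate*. Recomputing one nonlinearity and linearizing the rest is used as a heuristic in AtP* [15], and our correction is in that spirit. To our knowledge, no earlier method has both linear running time and a worst-case guarantee for deep nonlinear networks.

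Our proofs draw on two classical sources. The first is Kato's inequality [14] and its $L^1$ consequences [9]. The second is the theorem of Bourdaud and Meyer [8] and Oswald [23] that $u\mapsto|u|$ is bounded on Euclidean $H^s$ for $s<3/2$. We prove an analogue on the cube, with an arbitrarily small loss in $s$, starting from Peres's argument for halfspaces [25]. Recent sensitivity bounds for neural circuits [16] depend on the number of gates and have exponents that deteriorate with depth. Ours depend on path weights and have a fixed exponent.

## 3 Preliminaries

### 3.1 Graph Neural Networks

Let $G=(V,E)$ be a directed graph, let $m=|V|+|E|$, and let the node features $x_j^{(0)}$ have entries in $[-1,1]$. An edge mask $\omega\in[0,1]^E$ multiplies the messages. We consider GNNs of the form

$$
x_j^{(\ell)}=U^{(\ell)}\Big(x_j^{(\ell-1)},\ \sum_{i\in\mathcal N(j)}a^{(\ell)}_{ij}\,\omega_{ij}\,y^{(\ell)}_{ij},\ \sum_{i\in\mathcal N(j)}a^{(\ell)}_{ij}\,y^{(\ell)}_{ij}\Big),\qquad y^{(\ell)}_{ij}=M^{(\ell)}\big(x_i^{(\ell-1)},x_j^{(\ell-1)}\big),\tag{1}
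$$

with scalar output $f(\omega)=R\big(\sum_jc_jx_j^{(L)}\big)$. The coefficients are nonnegative, do not depend on $\omega$, and satisfy $\sum_ia^{(\ell)}_{ij}\le1$ and $\sum_jc_j\le1$. The *blocks* $U^{(\ell)},M^{(\ell)},R$ are fixed finite compositions of affine maps, ReLUs, products and $C^2$ scalar functions. In statements about GNNs, constants depend only on the blocks. They do not depend on the graph, the features or the coefficients.

This covers node and graph prediction, with $f$ a logit, a probability or a log-likelihood. It allows biases, skip connections and layer normalization with a positive stabilizer. It also covers attention masked after the softmax, since the unmasked sum supplies the denominator. For *layerwise* explanations, each layer has its own mask variables and $E$ denotes the set of all of them. Our statements and proofs are the same in both settings.

Unnormalized ReLU models reduce to (1) by rescaling. Suppose a ReLU perceptron is applied to $x_j$ and $\sum_i\alpha_{ij}\omega_{ij}x_i$ with $\alpha_{ij}\ge0$, as in GIN, GCN and the model of [11]. Put $\rho_j^{(0)}=1$ and $\rho_j^{(\ell)}=\rho_j^{(\ell-1)}+\sum_i\alpha_{ij}\rho_i^{(\ell-1)}$. By homogeneity, $x_j^{(\ell)}/\rho_j^{(\ell)}$ satisfies (1) with $a_{ij}^{(\ell)}=\alpha_{ij}\rho_i^{(\ell-1)}/\rho_j^{(\ell)}$, once the rescaled bias and root factors are carried as features. Errors in the logit of node $j$ are then measured in units of $\rho_j^{(L)}$.

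Our main results hold for a more general class of computation graphs.

**Definition 3.1.** A *network* on inputs $h_e=\omega_e$ is a directed acyclic graph of units

$$z_k=b_k+\sum_iW_{ki}h_i,\qquad h_k=\varphi_k(z_k),$$

with output $f=h_o$. Each *activation* $\varphi_k:\mathbb R\to\mathbb R$ is convex with slopes in $[0,1]$, and $\varphi_k'$ is a fixed choice of subgradient. The *size* is the number of wires, and the *depth* is the largest number of units on a path. The *path weights* $w_k\in\mathbb R^E$ are defined by $w_e=\mathbf 1_{\{e\}}$ and $w_k=\sum_i|W_{ki}|w_i$. We write $\Lambda_k=\|w_k\|_1$ and call $\Lambda=\Lambda_o$ the *path norm*.

We absorb constant units into biases and delete everything that does not reach the output. Running times count arithmetic operations and evaluations of $\varphi_k$ and $\varphi_k'$.

**Proposition 3.2.** *On $[0,1]^E$, a GNN (1) is computed, with the same backpropagated gradient, by a network of size $O(m)$, depth $O(1)$ and path norm $O(1)$.*

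Proofs not given in the text are in Appendix A.

### 3.2 Explanation Methods

Write $\omega_{e\leftarrow t}$ for $\omega$ with coordinate $e$ set to $t$, and let $D_eu(\omega)=u(\omega_{e\leftarrow1})-u(\omega_{e\leftarrow0})$. For $p\in(0,1)^E$, let $\mathbb E_p$ be the expectation over a *random subgraph* with independent $\omega_e\sim\mathrm{Bernoulli}(p_e)$. We write $\mathbb E_t$ when every $p_e$ equals $t$. Put

$$v_e=p_e(1-p_e),\qquad v=\min_ev_e.$$

**Edge Gradients.** $\mathrm{Grad}_e(\omega)=\partial f/\partial\omega_e$, as computed by backpropagation.

**Occlusion.** $\mathrm{Occ}_e(\omega)=D_ef(\omega)$. For an edge that is present, this is the drop in output when it is removed.

**Shapley values.** $\mathrm{Sh}_e$ is the mean marginal contribution of $e$ when edges are added in a uniformly random order. Owen's formula [24] states that

$$\mathrm{Sh}_e=\int_0^1\mathbb E_t[\mathrm{Occ}_e]\,dt.\tag{2}$$

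**GNNExplainer and PGExplainer [27, 18].** Before their continuous relaxations, both methods seek independent Bernoulli masks that maximize

$$F(p)=\mathbb E_p[f]-\Psi(p),\tag{3}$$

where $f$ is the log-likelihood of the prediction and $\Psi$ is a differentiable regularizer.

We compare attributions in $\ell_1$. An error of $\varepsilon$ means that the total attribution of every set of edges is correct to within $\varepsilon$.

## 4 Connecting Gradients and Occlusion in Nonlinear Networks

We begin with an example that shows what can be true. We then treat graphs with large neighborhoods, and finally arbitrary graphs.

### 4.1 One-Layer Networks

Take a star with an even number $d$ of leaves. Half of the leaves have feature $x_e=1$, half have $x_e=-1$, and the center has feature $d^{-2}$. Let

$$f(\omega)=\mathrm{ReLU}\Big(d^{-2}+\frac1d\sum_e\omega_ex_e\Big).$$

**Proposition 4.1.** *For this GNN, as $d\to\infty$:*

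*(a) On the full graph, $\|\mathrm{Grad}(\mathbf 1)-\mathrm{Occ}(\mathbf 1)\|_1\ge\frac12-o(1)$.*

*(b) Integrated Gradients satisfies $\|\int_0^1\mathrm{Grad}(t\mathbf 1)\,dt-\mathrm{Sh}\|_1\ge\frac14-o(1)$.*

*(c) Both $\mathbb E_{1/2}\|\mathrm{Grad}-\mathrm{Occ}\|_1$ and $\|\int_0^1\mathbb E_t[\mathrm{Grad}]\,dt-\mathrm{Sh}\|_1$ are $\Omega(d^{-1/2})$.*

So large degree alone does not make gradients and perturbations agree. The example leaves open agreement on random subgraphs, at rate $d^{-1/2}$ at best.

### 4.2 Graphs with Large Neighborhoods

That rate holds for every GNN.

**Theorem 4.2.** *Consider a GNN (1) with all $a_{ij}^{(\ell)}\le1/d$, where $d\ge1$. For every $p\in(0,1)^E$,*

$$\mathbb E_p\sum_e\ \sup_{t\in[0,1]}\big|\mathrm{Grad}_e(\omega_{e\leftarrow t})-\mathrm{Occ}_e(\omega)\big|\le\frac{C}{\sqrt{vd}}.$$

*In particular, $\mathbb E_p\|\mathrm{Grad}-\mathrm{Occ}\|_1\le C/\sqrt{vd}$.*

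Trained weights may concentrate a preactivation at a kink, so we cannot argue that activation patterns rarely change. The proof instead tracks the $L^1$ norm of a discrete Laplacian, which an activation cannot increase.

Little randomness is needed: it suffices to drop any fixed small fraction of the edges. The randomness may also come from the data. A graph with independent edges of probability at most $1/2$ is a random half of a graph with doubled probabilities. For a fixed sum-aggregated GNN, our results therefore apply to such a graph without further perturbation.

If the gradient of an edge vanishes or changes sign on $[0,1]$, then $|\mathrm{Occ}_e|$ is at most the supremum in Theorem 4.2. This quantifies how often the constant-sign hypothesis of [11] can fail.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $\mathcal B(\omega)$ be the set of edges for which $t\mapsto\mathrm{Grad}_e(\omega_{e\leftarrow t})$ is neither always positive nor always negative. Then $\mathbb E_p\sum_{e\in\mathcal B(\omega)}|\mathrm{Occ}_e|\le C/\sqrt{vd}$.*

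### 4.3 Arbitrary Graphs

At a node of low degree, one edge can switch a ReLU with constant probability, and the gradient needs a correction. Consider a network at a point $\omega\in\{0,1\}^E$. Backpropagation computes $g_o=1$ and $g_i=\sum_kg_k\varphi_k'(z_k)W_{ki}$, so that $g_e=\mathrm{Grad}_e$. Put $\sigma_e=1-2\omega_e$, and define the remainder of unit $k$ by

$$B_k(t)=\varphi_k(z_k+t)-\varphi_k(z_k)-\varphi_k'(z_k)\,t\ \ge0.$$

**Proposition 4.4.** *For every network and every $\omega\in\{0,1\}^E$,*

$$\mathrm{Occ}_e=\mathrm{Grad}_e+\sigma_e\sum_kg_k\,B_k(\sigma_eD_ez_k).\tag{4}$$

There can be quadratically many pairs $(e,k)$ in (4). However, only a bounded number of edges can move a unit $k$ by a fixed fraction of $\Lambda_k$. We will keep these terms and discard the others.

The difficulty is that the discarded terms are numerous. For the parity of $n$ bits divided by $n$, every bit has a tiny effect, yet flipping any bit changes the sign. We must show that a network cannot build such a function from its lower layers.

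Expand a function on the cube as $u=\sum_{S\subseteq E}\hat u(S)\chi_S$ in the orthonormal basis $\chi_S=\prod_{e\in S}(\omega_e-p_e)/\sqrt{v_e}$, and define

$$\|u\|_{H^s}^2=\sum_S|S|^s\,\hat u(S)^2.$$

**Theorem 4.5.** *For every $r$ and every $1\le s<3/2$ there is a constant $C_{r,s}$ with the following property. For every $p\in(0,1)^E$ and every unit $k$ of a network of depth at most $r$,*

$$\max\big\{\|z_k\|_{H^s}^2,\ \|h_k\|_{H^s}^2\big\}\le C_{r,s}\sum_ev_e\,w_k(e)^2.$$

*For $s>3/2$, no such bound holds even for a single ReLU.*

The case $s=1$ follows at once from $|D_ez_k|\le w_k(e)$ and does not exclude parity. Any $s>1$ forces interactions among many edges to be weak. The constant does not depend on the width or on the number of inputs.

**Theorem 4.6.** *Given a network of size $N$, depth $r$ and path norm $\Lambda$, a point $\omega\in\{0,1\}^E$ and $\theta\in(0,1]$, Algorithm 1 computes a corrected gradient $\mathrm{Grad}^\theta(\omega)$ in time $O(N/\theta)$. For every $p\in(0,1)^E$,*

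$$\mathbb E_p\big\|\mathrm{Grad}^\theta-\mathrm{Occ}\big\|_1\le C_r\,\Lambda\,\frac{\theta^{1/6}}{\sqrt v}.$$

Algorithm 1 is given in Appendix A.6. It adds to ordinary backpropagation one forward sweep, in which each unit stores at most $1/\theta$ finite differences.

## 5 Connections to Other Methods

### 5.1 Game-theoretic: Shapley Values

By (2), Shapley values already average over random subgraphs. We therefore obtain a guarantee for every fixed input, which is our main result.

**Theorem 5.1.** *Let $0<\varepsilon\le1$.*

*(a) For every network of size $N$, depth $r$ and path norm $\Lambda$, a randomized algorithm running in time $O_r(N/\varepsilon^8)$ returns $\widehat{\mathrm{Sh}}$ with $\mathbb E\|\widehat{\mathrm{Sh}}-\mathrm{Sh}\|_1\le\varepsilon\Lambda$.*

*(b) For every GNN (1) and every graph, all edge Shapley values can be estimated to expected $\ell_1$ error $\varepsilon$ in time $O(m/\varepsilon^8)$.*

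*(c) If all $a_{ij}^{(\ell)}\le1/d$, the average of the uncorrected edge gradients on $n$ independent random subgraphs, each with a uniformly random retention rate, has expected $\ell_1$ error $O(n^{-1/2}+d^{-1/2})$.*

Part (a) also applies to feature attribution in ReLU perceptrons and convolutional networks with average pooling, since replacing features by a baseline is affine in $\omega$.

Access to more than the model's outputs is essential, by the standard counting argument for coin weighing.

**Proposition 5.2.** *Suppose an explainer accesses $f$ only by evaluating it on subgraphs, and estimates $\mathrm{Sh}$ to $\ell_1$ error $1/4$ with probability at least $1/2$. Then it needs $\Omega(m/\log m)$ evaluations, even for a fixed one-layer linear GNN.*

### 5.2 Mask-based: GNNExplainer and PGExplainer

Since $\mathbb E_pf$ is multilinear in $p$, we have $\partial F/\partial p_e=\mathbb E_p[\mathrm{Occ}_e]-\partial_e\Psi$. Theorems 4.2 and 4.6 thus bound the bias of using edge gradients on sampled subgraphs to optimize (3). By the chain rule, the same holds when $p$ is produced by a parameterized explainer. They also describe the optima when all edges are optimized jointly.

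**Corollary 5.3.** *For a GNN (1) and $0<\gamma<1/2$, let $p$ be any local maximizer of (3) on $[\gamma,1-\gamma]^E$. Put $\Gamma_e=\mathbb E_p[\mathrm{Grad}^\theta_e]-\partial_e\Psi(p)$. Call $e$ misplaced if $\Gamma_e>0$ and $p_e<1-\gamma$, or if $\Gamma_e<0$ and $p_e>\gamma$. Then*

$$\sum_{e\text{ misplaced}}|\Gamma_e|\le C\,\theta^{1/6}/\sqrt\gamma.$$

*If all $a^{(\ell)}_{ij}\le1/d$, the same holds for $\mathrm{Grad}$ in place of $\mathrm{Grad}^\theta$, with bound $C/\sqrt{\gamma d}$.*

Indeed, at a misplaced edge, local optimality forces $\partial F/\partial p_e$ to be zero or opposite in sign to $\Gamma_e$. Hence $|\Gamma_e|\le|\mathbb E_p[\mathrm{Grad}_e^\theta-\mathrm{Occ}_e]|$, and likewise for $\mathrm{Grad}$. Summing and using $v\ge\gamma/2$ gives both bounds.

For $\Psi=\alpha\|p\|_1$, this is the Positive Gradients rule of [11] with threshold $\alpha$. The gradient must be averaged under the optimized mask. For $f=-|\frac1d\sum_e\omega_e-\frac12|$, every gradient on the full graph is negative, and the resulting empty mask minimizes $f$.

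## 6 Conclusion

We have shown that edge gradients, with a sparse correction, recover perturbation-based attributions of deep nonlinear GNNs with arbitrary weights. In particular, all edge Shapley values can be estimated to any fixed accuracy in linear time on every graph.

The results have limits. The errors are additive and scale with the path norm, which can be large for trained models. The constants $C_r$ grow quickly with depth, and we make no claim about practical running times. Our GNN class excludes max aggregation over unbounded neighborhoods and does not recompute degree normalizations after masking. Corollary 5.3 describes optimal masks but does not find a global optimum. It remains open whether the dependence on depth can be made polynomial, and what the best power of $1/\varepsilon$ is.

## A Proofs

We write $\mathbb E$ for $\mathbb E_p$. Constants may change from line to line.

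### A.1 Proof of Proposition 3.2

The blocks are continuous and each sum has total weight at most one. By induction over the layers, every scalar computed by the GNN lies in a fixed interval $[-C,C]$.

On a slightly larger interval, a $C^2$ function $\psi$ is the difference of the convex functions $\psi(x)+Kx^2$ and $Kx^2$, for large $K$. Extend each affinely to $\mathbb R$. A convex function with slopes in $[-K',K']$ has the form $2K'\varphi(x)-K'x$ for an activation $\varphi$. Products reduce to squares by $4yy'=(y+y')^2-(y-y')^2$. The identity and ReLU are themselves activations.

These substitutions preserve values and chain-rule derivatives. They give a network with $O(m)$ wires and bounded depth in which $\sum_i|W_{ki}|\le C$ at every unit. Its path norm is therefore bounded. ∎

### A.2 Proof of Proposition 4.1

Fix one of the $d/2$ edges with $x_e=1$, and let $Z=\sum_{e'\ne e}\omega_{e'}x_{e'}$. For binary $\omega$,

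$$d\,\mathrm{Occ}_e=\mathbf 1\{Z\ge0\}+\tfrac1d\mathbf 1\{Z=-1\},\qquad d\,\mathrm{Grad}_e=\mathbf 1\{Z\ge0\}+\omega_e\mathbf 1\{Z=-1\}.$$

On the full graph $Z=-1$. Summing over these edges gives (a).

Replacing $\omega$ by $\mathbf 1-\omega$ sends $Z$ to $-1-Z$. Hence $\int_0^1\Pr_t(Z\ge0)\,dt=\frac12$, and $d\,\mathrm{Sh}_e\le\frac12+\frac1d$. On the other hand, $d\,\mathrm{Grad}_e(t\mathbf 1)=1$ for all $t$. This gives (b).

By the local central limit theorem, $\Pr_t(Z=-1)=\Omega(d^{-1/2})$ uniformly for $t\in[\frac13,\frac23]$. This gives the first bound in (c). For the second,

$$d\Big(\int_0^1\mathbb E_t[\mathrm{Grad}_e]\,dt-\mathrm{Sh}_e\Big)=\int_0^1\big(t-\tfrac1d\big)\Pr\nolimits_t(Z=-1)\,dt\ \ge\ \Omega(d^{-1/2})-d^{-2}.\qquad∎$$

### A.3 Proof of Theorem 4.2

Let $\xi_e=(\omega_e-p_e)/v_e$. Conditioning on the other coordinates shows that $\mathbb E[\xi_eu]=\mathbb E[D_eu]$ for every $u$. For $T\subseteq E$, define the Laplacian

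$$\Delta_Tu=-\sum_{e\in T}\xi_eD_eu=\sum_{e\in T}|\xi_e|\,\sigma_eD_eu,$$

and let $\Delta=\Delta_E$. Here $\sigma_eD_eu$ is the change in $u$ when $\omega_e$ is flipped, and $|\xi_e|$ is the reciprocal of the probability of the current value of $\omega_e$. We have

$$\mathbb E\,\Delta_Tu=0,\qquad\Delta_T\chi_S=-\Big(\sum_{e\in S\cap T}v_e^{-1}\Big)\chi_S.\tag{5}$$

The following is a discrete form of Kato's inequality.

**Lemma A.1.** *Let $z$ be a function on the cube and $\varphi$ an activation, with remainder $B$ at $z(\omega)$. Put $J_e=D_ez\cdot D_e[\varphi'(z)]$. Then $0\le B(\sigma_eD_ez)\le J_e$, and*

$$\sum_{e\in T}\mathbb EJ_e\le\tfrac12\,\mathbb E|\Delta_Tz|,\qquad\mathbb E|\Delta_T\varphi(z)|\le\mathbb E|\Delta_Tz|.$$

*Proof.* The two values of $B(\sigma_eD_ez)$, at $\omega_e=0$ and at $\omega_e=1$, are nonnegative and sum to $J_e$. By the definition of $B$,

$$\Delta_T\varphi(z)=\varphi'(z)\Delta_Tz+\sum_{e\in T}|\xi_e|\,B(\sigma_eD_ez).$$

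The last sum is nonnegative and has mean $\sum_{e\in T}\mathbb EJ_e$. Taking expectations and using $0\le\varphi'\le1$ gives

$$\sum_{e\in T}\mathbb EJ_e=-\mathbb E[\varphi'(z)\Delta_Tz]\le\mathbb E(\Delta_Tz)_-=\tfrac12\mathbb E|\Delta_Tz|.$$

The same identity gives $(\Delta_T\varphi(z))_-\le(\Delta_Tz)_-$ pointwise. Both Laplacians have mean zero, so the last claim follows. ∎

Rewrite the blocks as in A.1, but leave the masked sums intact. The GNN is then a bounded number of rounds of three operations: affine maps with bounded total weight, activations, and masked sums.

For a scalar $y$ in this computation, let $\partial_ey$ be its chain-rule derivative. The function $t\mapsto y(\omega_{e\leftarrow t})$ is Lipschitz with derivative $\partial_ey$ almost everywhere. This follows by induction, since activations have countably many kinks and a Lipschitz function has derivative zero almost everywhere on each level set. Put

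$$o_e(y)=\sup_{t\in[0,1]}|\partial_ey(\omega_{e\leftarrow t})-D_ey(\omega)|.$$

We know that $|y|\le C$. We prove by induction that

$$\text{(i)}\ \ |\partial_ey|\le\frac Cd\ \text{ on }[0,1]^E,\qquad\text{(ii)}\ \ \mathbb E|\Delta y|\le\frac C{\sqrt{vd}},\qquad\text{(iii)}\ \ \sum_e\mathbb E\,o_e(y)\le\frac C{\sqrt{vd}}.$$

These hold for the features, which are constant, and are preserved by the affine maps.

*Activations.* Let $y=\varphi(z)$. Then (i) is immediate, and (ii) follows from Lemma A.1. For (iii), write $z(t)=z(\omega_{e\leftarrow t})$ and $D_ey=\kappa D_ez$, where $\kappa\in[0,1]$ is the secant slope. Then

$$o_e(y)\le o_e(z)+\sup_t|\varphi'(z(t))-\kappa|\,|D_ez|.$$

If $|D_ez|\le o_e(z)$, the last term is at most $o_e(z)$. Otherwise $z(t)$ is strictly monotone. In that case $\varphi'(z(t))$ and $\kappa$ both lie between $\varphi'(z(0))$ and $\varphi'(z(1))$, so the last term is at most $J_e$. Thus $o_e(y)\le2o_e(z)+J_e$. Now (iii) follows from Lemma A.1 and from (ii) and (iii) for $z$.

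*Masked sums.* Let $y=\sum_ea_e\omega_ey_e$, where the terms have distinct mask variables, $a_e\le1/d$ and $\sum_ea_e\le1$. The product rule gives (i).

Write $y_e^1=y_e(\omega_{e\leftarrow1})$, so that $D_e(\omega_ey_e)=y_e^1$. As a function of $t=\omega_e$, the product $\omega_ey_e$ has derivative $y_e+t\,\partial_ey_e$. By (i), this is within $C/d$ of $y_e^1$. For $e'\ne e$ we have $o_{e'}(\omega_ey_e)\le o_{e'}(y_e)$. Summing with weights $a_e$ gives (iii).

For (ii), the definition of $\Delta$ gives

$$\Delta y=\sum_ea_e\omega_e\Delta y_e+\sum_ea_e\xi_e\omega_eD_ey_e-\sum_ea_e\xi_ey_e^1.$$

The first sum is controlled by induction. The second has $L^1$ norm at most $C/d$, because $\mathbb E|\xi_e\omega_e|=1$. For the third, we use $\mathbb E[\xi_eu]=\mathbb E[D_eu]$ twice, together with the fact that $y_e^1$ does not depend on $\omega_e$:

$$\mathbb E\Big(\sum_ea_e\xi_ey_e^1\Big)^2=\sum_e\frac{a_e^2}{v_e}\,\mathbb E(y_e^1)^2+\sum_{e\ne e'}a_ea_{e'}\,\mathbb E\big[D_{e'}y_e^1\cdot D_ey_{e'}^1\big]\le\frac C{vd}+\frac C{d^2}.$$

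This proves (ii) and completes the induction. The theorem is (iii) for $y=f$. ∎

### A.4 Proof of Proposition 4.4

Let $\dot u=\sigma_eD_eu$ be the change in $u$ when $\omega_e$ is flipped. For each unit,

$$\dot h_k=\varphi_k'(z_k)\sum_iW_{ki}\dot h_i+B_k(\dot z_k).$$

Multiply by $g_k$ and sum over the units. By the backpropagation recursion, the terms $g_k\dot h_k$ cancel for all units except the output. This leaves $\dot f=g_e\sigma_e+\sum_kg_kB_k(\dot z_k)$. Multiplying by $\sigma_e$ gives (4). ∎

### A.5 Proof of Theorem 4.5

We first treat one neuron with an affine input, then an activation with an arbitrary input, and then linear combinations.

For $T\subseteq E$, let $u_T$ be the function on $\{0,1\}^T$ obtained by fixing the other coordinates at random according to $p$. Orthonormality gives the standard restriction formula (see [21])

$$\mathbb E\,\widehat{u_T}(S')^2=\sum_{S:\,S\cap T=S'}\hat u(S)^2.\tag{6}$$

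Define

$$A_u(\delta)=\sum_S\Pr\big(\mathrm{Bin}(|S|,\delta)\ge2\big)\,\hat u(S)^2.$$

Then $A_u(1)$ is the squared $L^2$ distance from $u$ to the affine functions. The map $u\mapsto\sqrt{A_u(\delta)}$ is a seminorm bounded by the $L^2$ norm. If $T$ contains each coordinate independently with probability $\delta$, then (6) gives

$$\mathbb E\,A_{u_T}(\delta')=A_u(\delta\delta').\tag{7}$$

**Lemma A.2.** *Let $u=\varphi(\ell)$, where $\varphi$ is an activation and $\ell=b_0+\sum_eb_e\omega_e$. For all integers $K,M\ge1$,*

$$A_u(1/M)\le864\,(K/M)^{3/2}\big(A_u(1)+\exp(-K)\operatorname{Var}\ell\big).$$

*Proof.* Let $\omega'$ be obtained from $\omega$ by resampling each coordinate independently with probability $1/M$.

*Step 1: halfspaces.* We claim that the indicator $h$ of any halfspace satisfies

$$\Pr\big(h(\omega)\ne h(\omega')\big)\le3\sqrt{K/M}\,\big(\mathbb Eh+\exp(-K)\big).\tag{8}$$

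We use Peres's argument [25], in the form for product measures [6], with a truncation as in [13]. Draw two independent masks, and assign the coordinates independently and uniformly to $M$ buckets. For uniform $\zeta\in\{\pm1\}^M$, form a mask by letting $\zeta_j$ choose which of the two masks to use on bucket $j$. Let $\tilde h(\zeta)$ be the value of $h$ at this mask. Flipping any one $\zeta_j$ produces a pair distributed as $(\omega,\omega')$.

Given the two masks and the buckets, $\tilde h$ is the indicator of a halfspace in $\zeta$. It is therefore nondecreasing in each $\epsilon_j\zeta_j$ for suitable signs $\epsilon_j$. Flipping $\zeta_j$ changes it with conditional probability $2\,\mathbb E_\zeta[\tilde h\,\epsilon_j\zeta_j]$. With $Z=\sum_j\epsilon_j\zeta_j$ and $a=\sqrt{2KM}$, we obtain

$$M\Pr\big(h(\omega)\ne h(\omega')\big)=2\,\mathbb E[\tilde hZ]\le2a\,\mathbb Eh+2\,\mathbb E(Z-a)_+.$$

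By Hoeffding's inequality, $\mathbb E(Z-a)_+\le\int_a^\infty\exp(-t^2/2M)\,dt\le a\exp(-K)$. This proves (8).

*Step 2: derivatives of $u$.* By convexity, $\psi=D_eu$ is a monotone function of $\ell-b_e\omega_e$, with values between $0$ and $b_e$. Let $\psi_\pm=(\psi-\mathbb E\psi)_\pm$. Then

$$\tfrac12\big(\psi(\omega)-\psi(\omega')\big)^2\le\sum_\pm\big|\psi_\pm^2(\omega)-\psi_\pm^2(\omega')\big|.$$

The sets $\{\psi_\pm^2>t\}$ are halfspaces, and $\max\psi_+^2+\max\psi_-^2\le b_e^2$. Integrating (8) over these level sets gives

$$\tfrac12\mathbb E\big(\psi(\omega)-\psi(\omega')\big)^2\le3\sqrt{K/M}\,\big(\operatorname{Var}\psi+\exp(-K)\,b_e^2\big).$$

For $e\in S$ we have $\hat\psi(S\setminus\{e\})=\hat u(S)/\sqrt{v_e}$. Put $Q=\sum_{|S|\ge2}|S|\hat u(S)^2$ and $\beta=\exp(-K)\operatorname{Var}\ell$. Multiplying by $v_e$ and summing over $e$ yields, for every $M$,

$$I(M):=\sum_{|S|\ge2}|S|\Big(1-(1-1/M)^{|S|-1}\Big)\hat u(S)^2\le3\sqrt{K/M}\,(Q+\beta).\tag{9}$$

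*Step 3: bounding $Q$.* Take $M_0=144K$, so that $I(M_0)\le(Q+\beta)/4$. For $|S|>M_0$, the bracket in $I(M_0)$ is at least $\frac12$. Hence $Q\le M_0A_u(1)+2I(M_0)$, which rearranges to

$$Q\le288K\,A_u(1)+\beta.$$

A union bound gives $\Pr(\mathrm{Bin}(n,\delta)\ge2)\le n\delta\,(1-(1-\delta)^{n-1})$, so $A_u(1/M)\le I(M)/M$. Substituting the bound on $Q$ into (9) proves the lemma. ∎

**Lemma A.3.** *Let $1\le s<s'<3/2$. For every activation $\varphi$ and every function $z$ on the cube, $\|\varphi(z)\|_{H^s}\le C_{s,s'}\|z\|_{H^{s'}}$.*

*Proof.* We compare $z$ with an affine function at each scale, in the manner of a Campanato iteration. Let $u=\varphi(z)$, and let $\ell$ be the orthogonal projection of $z$ onto the affine functions. Then $\operatorname{Var}\ell\le\operatorname{Var}z$. Since $\varphi$ is 1-Lipschitz, $\mathbb E(u-\varphi(\ell))^2\le A_z(1)$. Therefore

$$A_u(1/M)\le2A_{\varphi(\ell)}(1/M)+2A_z(1),\qquad A_{\varphi(\ell)}(1)\le2A_u(1)+2A_z(1).$$

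Suppose $q:=3456\,(K/M)^{3/2}\le1$. Combining these inequalities with Lemma A.2 gives

$$A_u(1/M)\le qA_u(1)+3A_z(1)+\exp(-K)\operatorname{Var}z.$$

This holds for every $z$. Apply it to the restrictions $z_T$ and average. By (7) and $\mathbb E\operatorname{Var}z_T\le\operatorname{Var}z$,

$$A_u(\delta/M)\le qA_u(\delta)+3A_z(\delta)+\exp(-K)\operatorname{Var}z\qquad(0<\delta\le1).\tag{10}$$

Write $Y=\|z\|_{H^{s'}}^2$. Then $\operatorname{Var}u\le\operatorname{Var}z\le Y$. Also $A_z(\delta)\le\delta^{s'}Y$, because

$$\Pr(\mathrm{Bin}(|S|,\delta)\ge2)\le\min\{1,(|S|\delta)^2\}\le(|S|\delta)^{s'}.$$

Fix an integer $n\ge2$. Let $K=\lceil2\ln n\rceil$, and let $M$ be the least positive integer with $q\le\frac12M^{-s'}$. Since $s'<3/2$, such an $M$ exists, and $2\le M\le(C\ln n)^C$ with $C$ depending only on $s'$.

Put $\alpha_j=M^{js'}A_u(M^{-j})$. Whenever $M^{-j}\ge1/n$ we have $\exp(-K)\le M^{-js'}$, and (10) gives

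$$\alpha_{j+1}\le\tfrac12\alpha_j+4M^{s'}Y.$$

Since $\alpha_0\le Y$, it follows that $\alpha_j\le8M^{s'}Y$ for all such $j$. Take the largest one, so that $1/n\le M^{-j}<M/n$. For $|S|\ge n$,

$$\Pr(\mathrm{Bin}(|S|,M^{-j})\ge2)\ge\Pr(\mathrm{Bin}(n,1/n)=2)\ge\tfrac16.$$

Consequently,

$$\sum_{|S|\ge n}\hat u(S)^2\le6A_u(M^{-j})\le48\,M^{2s'}n^{-s'}Y.$$

Multiply by $(2n)^s$ and sum over $n=2,4,8,\dots$. The series converges because $s<s'$ and $M$ is polylogarithmic in $n$. The terms with $|S|=1$ contribute at most $Y$. ∎

For linear combinations, the triangle inequality is too weak: it gives a sum of $\ell_2$ norms of path weights, and we need the $\ell_2$ norm of their sum. The next lemma obtains this from control of every restriction.

**Lemma A.4.** *Let $1\le s<3/2$. Let $y_i$ be functions on the cube and $w_i\in\mathbb R_{\ge0}^E$ vectors such that*

$$\sum_S|S\cap T|^s\,\hat y_i(S)^2\le A\sum_{e\in T}v_ew_i(e)^2\qquad\text{for all }i\text{ and all }T\subseteq E.\tag{11}$$

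*Then $z=b+\sum_iy_i$ and $w=\sum_iw_i$ satisfy $\|z\|_{H^s}^2\le6A\sum_ev_ew(e)^2$.*

*Proof.* By (11), $\hat y_i(S)\ne0$ implies $S\subseteq\operatorname{supp}w_i$. For nonempty $S\subseteq\operatorname{supp}w$, put

$$\pi_i(S)=\frac1{|S|}\sum_{e\in S}\frac{w_i(e)}{w(e)}.$$

These numbers sum to one over $i$. By Cauchy–Schwarz, $\hat z(S)^2\le\sum_i\hat y_i(S)^2/\pi_i(S)$, where terms with $\hat y_i(S)=0$ are omitted.

Let $T_{i,t}=\{e\in\operatorname{supp}w_i:\ w(e)/w_i(e)>t\}$, and suppose $\hat y_i(S)\ne0$. By Markov's inequality, at least half of the $e\in S$ satisfy $w_i(e)/w(e)\le2\pi_i(S)$. Thus $|S\cap T_{i,t}|\ge|S|/2$ for $t<1/(2\pi_i(S))$, and

$$\frac{|S|^s}{\pi_i(S)}\le2^{s+1}\int_0^\infty|S\cap T_{i,t}|^s\,dt.$$

Using (11) and $2^{s+1}\le6$, we get

$$\|z\|_{H^s}^2\le6A\sum_i\int_0^\infty\sum_{e\in T_{i,t}}v_ew_i(e)^2\,dt=6A\sum_i\sum_ev_ew_i(e)w(e)=6A\sum_ev_ew(e)^2.\qquad∎$$

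*Proof of the theorem.* We induct on the depth, proving the bound for all $s<3/2$, all networks and all $p$ at once. The inputs satisfy $\|\omega_e\|_{H^s}^2=v_e$.

Suppose the bound holds at depth $r-1$, and let $k$ have depth $r$. Fixing the coordinates outside $T$ gives a network of no greater depth whose path weights are the restrictions of the original ones to $T$. Apply the induction hypothesis to this network and average using (6). This shows that the functions $W_{ki}h_i$ and the vectors $|W_{ki}|w_i$ satisfy (11) with $A=C_{r-1,s}$. Lemma A.4 now gives the bound for $z_k$ at every $s<3/2$. Lemma A.3, with $s'=(s+\frac32)/2$, gives it for $h_k$.

For sharpness, take $n$ even, all $p_e=\frac12$, and $h=\mathrm{ReLU}(z)$ with $z=n^{-1/2}\sum_{e=1}^n(2\omega_e-1)$. Here $\sum_ev_ew(e)^2=1$. The event $z=0$ has probability $\Omega(n^{-1/2})$, and on it $\Delta h=2\sqrt n$. By (5), $16\|h\|_{H^2}^2=\mathbb E(\Delta h)^2=\Omega(\sqrt n)$. For $3/2<s\le2$ we conclude that

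$$\|h\|_{H^s}^2\ge n^{s-2}\|h\|_{H^2}^2=\Omega(n^{s-3/2}),$$

which is unbounded. Larger $s$ follow by monotonicity. ∎

### A.6 Proof of Theorem 4.6

We first show that the small remainders at a unit have a small sum.

**Lemma A.5.** *For every unit $k$ of a network of depth $r$ and every $\tau>0$,*

$$\mathbb E\sum_e\min\{B_k(\sigma_eD_ez_k),\ \tau\Lambda_k\}\le C_r\,\Lambda_k\,\tau^{1/6}/\sqrt v.$$

*Proof.* Let $\eta=\tau^{5/6}$. At most $1/\eta$ edges have $w_k(e)>\eta\Lambda_k$, and they contribute at most $\tau^{1/6}\Lambda_k$. Edges with $w_k(e)=0$ contribute nothing. Partition the rest into the classes

$$T=\{e:\ \lambda/2<w_k(e)/\Lambda_k\le\lambda,\ \ \mu\le v_e<2\mu\},$$

for $\lambda\in\{\eta,\eta/2,\dots\}$ and $\mu\in\{v,2v,\dots\}$. Each class has $|T|\le2/\lambda$.

Apply Theorem 4.5 with $s=7/5$ to the restrictions of $z_k$ to $T$. With (5) and (6), this gives

$$\mathbb E(\Delta_Tz_k)^2\le\frac{|T|^{3/5}}{\mu^2}\sum_S|S\cap T|^{7/5}\hat z_k(S)^2\le C_r\,\frac{|T|^{8/5}\lambda^2\Lambda_k^2}{\mu}\le C_r\,\frac{\lambda^{2/5}\Lambda_k^2}{\mu}.$$

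By Lemma A.1, the class contributes at most $C_r\Lambda_k\lambda^{1/5}\mu^{-1/2}$. Summing the two geometric series gives $C_r\Lambda_k\eta^{1/5}/\sqrt v$, and $\eta^{1/5}=\tau^{1/6}$. ∎

> **Algorithm 1: Corrected edge gradient**
>
> **Input:** a network of depth $r$, a point $\omega\in\{0,1\}^E$, and $\theta\in(0,1]$.
>
> 1. Compute all $z_k$ and $\Lambda_k$ by a forward pass, and all $g_k$ and $g_e$ by a backward pass.
> 2. For each input $e$, set $q_e=\sigma_e\mathbf 1_{\{e\}}$, stored as a sparse vector in $\mathbb R^E$.
> 3. For each unit $k$ in topological order:
>    - Set $u_k=\sum_iW_{ki}q_i$, and set to zero the entries with $|u_k(e)|\le\theta\Lambda_k$.
>    - Set $q_k(e)=\varphi_k(z_k+u_k(e))-\varphi_k(z_k)$.
>    - Set $\tilde u_k(e)=\operatorname{sign}(u_k(e))\,\big(|u_k(e)|-r\theta\Lambda_k\big)_+$.
> 4. Return $\mathrm{Grad}_e^\theta=g_e+\sigma_e\sum_kg_kB_k(\tilde u_k(e))$ for all $e$.

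*Running time.* By induction, $|q_k(e)|\le|u_k(e)|\le w_k(e)$. Since $\|w_k\|_1=\Lambda_k$, at most $1/\theta$ entries of $u_k$ survive the thresholding. The vectors $q_k$ and $\tilde u_k$ vanish outside these entries. Using one scratch array indexed by $E$, each wire costs $O(1/\theta)$ operations.

*Error.* If $k$ has depth $j$, then

$$|u_k(e)-\sigma_eD_ez_k|\le j\theta\Lambda_k,\qquad|q_k(e)-\sigma_eD_eh_k|\le j\theta\Lambda_k.$$

Indeed, the inputs are exact, the incoming errors total at most $\sum_i|W_{ki}|(j-1)\theta\Lambda_i=(j-1)\theta\Lambda_k$, thresholding adds at most $\theta\Lambda_k$, and $\varphi_k$ is 1-Lipschitz.

It follows that $\tilde u_k(e)$ lies between $0$ and $\sigma_eD_ez_k$, and within $2r\theta\Lambda_k$ of the latter. The function $B_k$ is convex, nonnegative and 1-Lipschitz, with $B_k(0)=0$. Hence

$$0\le B_k(\sigma_eD_ez_k)-B_k(\tilde u_k(e))\le\min\{B_k(\sigma_eD_ez_k),\ 2r\theta\Lambda_k\}.$$

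Let $\bar g_k$ be the sum, over paths from $k$ to the output, of the product of the absolute weights. Then $|g_k|\le\bar g_k$. Moreover $\sum_k\bar g_k\Lambda_k\le r\Lambda$, because each path from an input to the output is counted once for each of its units. Proposition 4.4 and Lemma A.5 now give

$$\mathbb E\|\mathrm{Grad}^\theta-\mathrm{Occ}\|_1\le\sum_k\bar g_k\,C_r\Lambda_k\,\frac{(2r\theta)^{1/6}}{\sqrt v}\le C_r'\,\Lambda\,\frac{\theta^{1/6}}{\sqrt v}.\qquad∎$$

### A.7 Proof of Theorem 5.1

We sample according to Owen's formula, as in [22]. Independently for $j=1,\dots,n$, draw $t_j$ uniformly from $(0,1)$, and draw $\omega^j$ with all retention probabilities equal to $t_j$. Return

$$\widehat{\mathrm{Sh}}=\frac1n\sum_j\mathrm{Grad}^\theta(\omega^j).$$

By (2), $\mathrm{Occ}_e(\omega^j)$ has mean $\mathrm{Sh}_e$. Its absolute value is at most $w_o(e)$. Bounding the error in each coordinate by its standard deviation gives

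$$\mathbb E\Big\|\frac1n\sum_j\mathrm{Occ}(\omega^j)-\mathrm{Sh}\Big\|_1\le\sum_e\frac{w_o(e)}{\sqrt n}=\frac\Lambda{\sqrt n}.$$

Since $\int_0^1(t(1-t))^{-1/2}dt=\pi$, Theorem 4.6 gives

$$\mathbb E\|\widehat{\mathrm{Sh}}-\mathrm{Sh}\|_1\le\Lambda\big(n^{-1/2}+\pi C_r\theta^{1/6}\big).$$

Take $n=\lceil4/\varepsilon^2\rceil$ and $\theta=\min\{1,(\varepsilon/(2\pi C_r))^6\}$. The error is at most $\varepsilon\Lambda$, and the time is $O(nN/\theta)=O_r(N/\varepsilon^8)$. This proves (a).

Part (b) follows from Proposition 3.2. Part (c) is the same argument with Theorem 4.2 in place of Theorem 4.6. ∎

### A.8 Proof of Proposition 5.2

On a star with $d$ leaves, let $f(\omega)=\frac1d\sum_e\omega_ex_e$, with $x$ uniform in $\{\pm1\}^d$. Then $\mathrm{Sh}=x/d$. By averaging, we may fix the explainer's randomness so that it succeeds for at least half of all $x$.

Each evaluation has at most $d+1$ possible answers, so $n$ evaluations lead to at most $(d+1)^n$ different outputs. An output with $\ell_1$ error at most $1/4$ has the correct sign in all but $d/4$ coordinates. By Hoeffding's inequality, a fixed output achieves this for at most a fraction $\exp(-d/8)$ of all $x$. Therefore $(d+1)^n\exp(-d/8)\ge\frac12$. Since $m=2d+1$, this gives $n=\Omega(m/\log m)$. ∎
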